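# Target-Dependent Time Bounds for Learning Halfspaces on the Unit Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the time needed to learn an origin-centered halfspace from noise-free uniform examples on the unit sphere in $\mathbb R^n$ depends on the target. The learner has random access to the examples and pays only for the coordinates it reads. For a unit vector $w$ let $K(w)\in[1,n]$ be the sum, over $k=0,\dots,n-1$, of the distance from $w$ to the $k$-sparse vectors. Let $n$ be large and $\epsilon\le1/9$. A perceptron that abandons examples early learns every target $w^*$ to error $\epsilon$, with constant confidence, in expected time

$$\mathcal O\left(\sqrt{\log\log n}\,\Big(\frac{nK(w^*)}{\epsilon}+n^2\log n\Big)\right).$$

Conversely, for every $w_0$ with $K(w_0)\ge\epsilon n\ln^2n$, any learner reads

$$\Omega\left(\frac{nK(w_0)}{\epsilon\sqrt{\log n}}\right)$$

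coordinates in expectation for some target within angle $9\epsilon$ of $w_0$. A lower bound of $\Omega(n^2/\log n)$ holds in the same sense for all $w_0$. Two examples, valid for $\epsilon\le n^{-3}$, show that neither $\sqrt{\log\log n}$ nor $\sqrt{\log n}$ can be improved.

**Keywords:** Halfspace learning, perceptron, uniform distribution, sublinear time, local lower bounds

## 1. Introduction

Under the uniform distribution on the sphere, $\Theta((n+\log(1/\delta))/\epsilon)$ examples are necessary and sufficient to learn a halfspace with error $\epsilon$ and confidence $1-\delta$ (Long (1995, 2003)). Fast learners are built on the reflection rule of Motzkin and Schoenberg (1954), which was used for learning in Blum et al. (1998) and Dasgupta et al. (2009). Yan and Zhang (2017) obtain time $\tilde{\mathcal O}(n^2/\epsilon)$. Schmalhofer (2020) shows that the plain rule, called ADAPTIVEPERCEPTRON there, runs in time $\mathcal O(\frac{n^2}\epsilon(\log\frac1\epsilon+\log\frac1\delta))$, and regards this as nearly optimal in view of Long's bound. That comparison charges $n$ steps per example. However, a bound on the number of examples does not say that they must be read in full.

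Learning from partly read examples goes back to Ben-David and Dichterman (1998). It was developed for regression in Cesa-Bianchi et al. (2011) and Hazan and Koren (2012), and for large margins in Clarkson et al. (2012). Attribute-efficient learners such as Shen and Zhang (2020) save examples under a sparsity promise, which we do not make. Closest to our algorithm are Pelossof and Ying (2010, 2011), from whom we take the idea of abandoning an example once a partial inner product looks decisive. They also experiment with reading heavy coordinates first. Their analysis uses a Brownian approximation and includes no lower bound. Early exit during evaluation is studied in Koyuncu (2026).

We show that the achievable improvement over $n^2/\epsilon$ is governed by one number $K(w^*)$. It is $\Theta(k)$ for a target with $k$ equal nonzero weights. For weights proportional to $i^{-p}$ it is $\Theta(n^{3/2-p})$ if $1/2<p<3/2$, and $\Theta(1)$ if $p>3/2$. Up to powers of $\log n$, the time needed in the $9\epsilon$-neighborhood of any vector $w_0$ is

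$$nK(w_0)/\epsilon+n^2 .$$

A single algorithm achieves this for all $w_0$, while the lower bound holds even for learners that know $w_0$. Thus ADAPTIVEPERCEPTRON is nearly optimal where $K$ is of order $n$. Where $K$ is bounded and $\epsilon$ is small, it can be accelerated by a factor of almost $n$. Table 1 lists the bounds.

Table 1: Cost of learning with constant confidence. The last three rows assume $K\ge\epsilon n\ln^2n$.

| article | bound | resource | targets |
|---|---|---|---|
| Long (1995) | $\Omega(n/\epsilon)$ | examples | worst case |
| Yan and Zhang (2017) | $\tilde{\mathcal O}(n^2/\epsilon)$ | time | all |
| Schmalhofer (2020) | $\mathcal O(\frac{n^2}\epsilon\log\frac1\epsilon)$ | time | all |
| Theorem 3 | $\mathcal O(\frac{nK}\epsilon\sqrt{\log\log n})$ | expected time | all |
| Theorem 5 | $\Omega(\frac{nK}{\epsilon\sqrt{\log n}})$ | coordinates read | every $9\epsilon$-neighborhood |
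| Theorem 10 | both bounds are attained | coordinates read | two neighborhoods, $\epsilon\le n^{-3}$ |

Section 2 fixes the model. The algorithm is introduced in Section 3 and analyzed in Section 4. Section 5 proves the lower bound. Its key step is Lemma 7, by which learning costs at least as much as $\Omega(n)$ searches for an example near the target hyperplane. Section 6 constructs the two examples, and Section 7 lists open problems.

## 2. Preliminaries

Throughout, $n$ exceeds a sufficiently large absolute constant, and $c,C>0$ denote absolute constants that may change from line to line.

We multiply all examples by $\sqrt n$, which changes no label. So the examples $x^{(1)},x^{(2)},\dots$ are independent and uniform on the sphere of radius $\sqrt n$. Their labels are $y^{(i)}=\operatorname{sign}\langle w^*,x^{(i)}\rangle$ for a unit vector $w^*$. The *error* of a hypothesis is the probability that it mislabels a new example. For a halfspace $w$ it equals $\sphericalangle(w,w^*)/\pi$.

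A *probe* returns one coordinate of one example. *Time* counts probes, label accesses and arithmetic operations at unit cost. Our lower bounds count only probes. There the learner gets all labels of an infinite sample for free, may revisit examples, may use randomness and unlimited computation, and may output any Boolean function.

The *local complexity* $T(w_0,\epsilon)$ of a unit vector $w_0$ is the infimum of all $T$ for which some learner does the following. For every target within angle $9\epsilon$ of $w_0$, it makes at most $T$ probes in expectation and has error at most $\epsilon$ with probability at least $1/2$.

We write $w_U$ for the vector $w$ with all coordinates outside $U$ set to zero. Let $H_k(w)$ be the positions of the $k$ largest coordinates of $w$ in absolute value, with ties broken by index. We define

$$\tau_k(w):=\|w-w_{H_k(w)}\|,\qquad K(w):=\sum_{k=0}^{n-1}\tau_k(w).$$

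Since $\tau_k$ is the distance to the set of $k$-sparse vectors, it is 1-Lipschitz in $w$ and nonincreasing in $k$.

The following facts are standard. They follow by writing a uniform point as a normalized Gaussian vector, and from the density $\propto(1-\|v\|^2/d)_+^{(d-q-2)/2}$ of its $q$-dimensional projections.

**Lemma 1 (uniform points)** *Let $X$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, with $d$ large.*

*(a) For unit $v$ we have $\mathbb E e^{\lambda\langle v,X\rangle}\le e^{\lambda^2/2}$, and hence $\mathbb P[|\langle v,X\rangle|\ge t]\le2e^{-t^2/2}$.*

*(b) A projection of dimension $q\le3$ has density at most $Ce^{-(1-5/d)\|v\|^2/2}$. For $\|v\|^4\le d$ the density is $\Theta(e^{-\|v\|^2/2})$.*

*(c) For a fixed set $U$ of at least four coordinates, $\mathbb P[\|X_U\|^2<|U|/4]\le e^{-c|U|}$ and $\mathbb E[|U|/\|X_U\|^2]\le2$. Restrictions of $X$ to disjoint sets have independent directions.*

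*(d) After $l$ adaptively chosen coordinates have been read, the unread part is uniform on a sphere. Its radius has the same distribution as for $l$ fixed coordinates.*

## 3. Lazy Perceptron – The Algorithm

Given a counterexample $x$ to its hypothesis $w$, ADAPTIVEPERCEPTRON moves to $w'=w-\frac2n\langle w,x\rangle x$. Then $\|w'\|=\|w\|$ and

$$\|w'-w^*\|^2=\|w-w^*\|^2-\frac4n\,|\langle w,x\rangle\langle w^*,x\rangle|.\tag{1}$$

Equation (1) holds for each individual counterexample. Hence we may discard examples by any rule, however biased, as long as enough good counterexamples survive.

After the coordinates in $H_k(w)$ have been read, the unread part of $\langle w,x\rangle$ is typically of order $\tau_k(w)$. If the partial sum agrees with the label by a much larger amount, further reading is unlikely to pay. We test this whenever $k$ is a power of two, with the threshold factor

$$L:=3+\sqrt{6\ln(4\lceil\log_2n\rceil)}=\mathcal O(\sqrt{\log\log n}).$$

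**Algorithm 1:** LAZYPERCEPTRON

> **Input:** number of examples $s$
>
> 1. Read the first example $(x,y)$ and set $w\leftarrow yx/\sqrt n$.
> 2. For each of the next $s-1$ examples $(x,y)$:
>    - For $k=1,2,4,\dots$ with $k<n$: read the unread coordinates of $x$ in $H_k(w)$. If $y\langle w_{H_k(w)},x\rangle>L\tau_k(w)$, discard $x$ and go to the next example.
>    - Read the rest of $x$. If $y\langle w,x\rangle<0$, set $w\leftarrow w-\frac2n\langle w,x\rangle x$.
> 3. Return $w$.

**Proposition 2 (first properties)** *Let $w$ be the current hypothesis and $D:=\|w-w^*\|$.*

*(a) We have $\|w\|=1$ and $\sphericalangle(w,w^*)\le\pi/2$, and $D$ never increases.*

*(b) The expected time spent on the next example is $\mathcal O(L(K(w^*)+nD))$.*

**Proof** Part (a) follows from the initialization and Equation (1).

For (b), we compute the sets $H_k(w)$ and thresholds for all powers of two after each update. Repeated linear-time selection does this in time $\mathcal O(n+n/2+\cdots)=\mathcal O(n)$. The last test has $k\ge n/2$. So an example costs $\mathcal O(1)$, plus $\mathcal O(k)$ for each test $k$ that it survives.

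Write $v=w_{H_k(w)}$ and $\tau=\tau_k(w)$. Surviving test $k$ requires $\operatorname{sign}\langle v,x\rangle\ne y$ or $|\langle v,x\rangle|\le L\tau$. The first event has probability $\sphericalangle(v,w^*)/\pi\le\|v-w^*\|\le D+\tau$. The second has probability at most $CL\tau$. This is trivial for $\tau\ge1/2$, and otherwise it follows from $\|v\|\ge1/2$ and Lemma 1(b).

As $\tau\le\tau_k(w^*)+D$, the expected time is at most $C+CL\sum_kk(\tau_k(w^*)+D)$, summed over powers of two. Finally, $k\tau_k\le2\sum_{k/2<l\le k}\tau_l$. ∎

## 4. Lazy Perceptron – Analysis

**Theorem 3** *Let $\epsilon,\delta\in(0,1]$ and $s=1+\lceil120(n+\ln\frac1\delta)/\epsilon\rceil$. For every target $w^*$, the output of* LAZYPERCEPTRON *has error at most $\epsilon$ with probability at least $1-\delta$. The expected time is*

$$\mathcal O\left(\sqrt{\log\log n}\,\big(sK(w^*)+n^2\log n\big)\right).$$

The theorem rests on the fact that the tests let enough good counterexamples through.

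**Lemma 4 (progress)** *With probability at least $D/40$, the next example multiplies $D^2$ by at most $1-\frac4{9n}$.*

### 4.1. Proof of Theorem 3 with Lemma 4

**Proof** [Theorem 3] Fix $\eta>0$ and consider $Z=e^{-n\eta/D}\,\mathbf 1\{D>\eta\}$, which never increases. Suppose $D>\eta$. A step as in Lemma 4 multiplies $1/D$ by at least $1+\frac2{9n}$. It therefore multiplies $Z$ by at most $e^{-2\eta/(9D)}\le1-\frac\eta{6D}$.

Hence each example multiplies $\mathbb EZ$ by at most $1-\eta/240$. Since $Z\ge e^{-n}$ when $D>\eta$, the distance $D_t$ after $t$ examples satisfies

$$\mathbb P[D_t>\eta]\le e^{\,n-\eta(t-1)/240}.\tag{2}$$

The error is at most $D_s/2$, so $\eta=2\epsilon$ gives the first claim.

Integrating (2) yields $\mathbb ED_t\le\min\{2,\,240(n+1)/(t-1)\}$. Thus

$$n\sum_{t\le s}\mathbb ED_t=\mathcal O(n^2\log(2+s/n))=\mathcal O(n^2\log n+s).$$

The time bound follows from Proposition 2(b) and $K(w^*)\ge1$. ∎

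### 4.2. Proof of Lemma 4

**Proof** [Lemma 4] Let $\beta=\sphericalangle(w,w^*)>0$, so that $D=2\sin(\beta/2)\le\beta$. Project $x$ onto the plane spanned by $w$ and $w^*$. The polar angle of the projection is uniform and independent of its length $R$, and $\mathbb P[R^2\ge t]=(1-t/n)^{(n-2)/2}$. Hence $1\le R^2\le8$ with probability at least $e^{-1/2}-e^{-3}>1/2$.

Call $x$ *good* if $1\le R^2\le8$ and its polar angle lies in the middle third of one of the two sectors where $w$ and $w^*$ disagree. This has probability at least $\beta/(6\pi)$. A good $x$ is a counterexample with

$$|\langle w,x\rangle\langle w^*,x\rangle|\ge\sin^2(\beta/3)\ge D^2/9.$$

By Equation (1) it gives the claimed progress unless it is discarded.

A counterexample is discarded at test $k$ only if $|\langle v,x\rangle|>L\|v\|$, where $v=w-w_{H_k(w)}$. Condition on the projection of a good $x$, which contributes at most $3\|v\|$ to $\langle v,x\rangle$. The rest of $x$ is uniform on a sphere of radius at most $\sqrt n$ in $n-2$ dimensions. By Lemma 1(a), test $k$ discards $x$ with probability at most $2e^{-(L-3)^2/6}=1/(2\lceil\log_2n\rceil)$.

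There are $\lceil\log_2n\rceil$ tests. So progress is made with probability at least $\beta/(12\pi)\ge D/40$. ∎

## 5. Lower Bound – Every Neighborhood

**Theorem 5** *Let $w_0$ be any unit vector and $\epsilon\le1/9$. Then $T(w_0,\epsilon)\ge cn^2/\ln n$. If $K(w_0)\ge\epsilon n\ln^2n$, then also*

$$T(w_0,\epsilon)\ge c\,\frac{nK(w_0)}{\epsilon\sqrt{\ln n}}.$$

Targets in the neighborhood satisfy $K(w^*)\le K(w_0)+9\epsilon n$. So Theorems 3 and 5 combine as follows.

**Corollary 6** *For every unit vector $w_0$ and $\epsilon\le1/9$, the local complexity $T(w_0,\epsilon)$ equals $nK(w_0)/\epsilon+n^2$ up to factors polylogarithmic in $n$. If $K(w_0)\ge\epsilon n\ln^2n$, then*

$$\frac c{\sqrt{\ln n}}\le\frac{T(w_0,\epsilon)}{nK(w_0)/\epsilon}\le C\sqrt{\ln\ln n}.\tag{3}$$

We reduce Theorem 5 to a problem about a single uniform example $x$. Put

$$a:=9\epsilon,\qquad z:=\langle w_0,x\rangle,\qquad g(z):=e^{-|z|/(2a)}.$$

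For a perturbation $\Delta\perp w_0$ with $\|\Delta\|=a$, put $u:=\langle\Delta,x\rangle$. A *strategy* probes coordinates of $x$ adaptively, without seeing a label, and stops after $N\le n$ probes. The *search cost* is

$$\operatorname{cost}(w_0,\epsilon):=\inf\ \frac{a\,\mathbb E\big[N\,\mathbf 1\{z+u>0\}\big]}{\mathbb E\big[\mathbf 1\{N=n\}\,g(z)\big]},$$

where the infimum is over all strategies and perturbations. The numerator charges for probes into positive examples. The denominator rewards reading, in full, an example close to the hyperplane. Both are linear in the strategy, so it suffices to consider deterministic strategies with $N\ge1$.

**Lemma 7 (learning versus searching)** *For every $w_0$ and $\epsilon\le1/9$,*

$$T(w_0,\epsilon)\ge c\,\frac n\epsilon\operatorname{cost}(w_0,\epsilon)\qquad\text{and}\qquad T(w_0,\epsilon)\ge c\,\frac{n^2}{\ln n}.$$

We prove Lemma 7 in Section 5.2.

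### 5.1. Proof of Theorem 5 with Lemma 7

Let $\mathcal F$ be a state of knowledge in which $x$ is known outside a set $U$ of $d$ coordinates, $d$ large, and $x_U$ is uniform on its sphere. Assume $(w_0)_U\neq0$. Then $z=t+\rho\zeta$, where $t$ is known and

$$\rho=\frac{\|(w_0)_U\|\,\|x_U\|}{\sqrt d},\qquad\zeta=\sqrt d\,\frac{\langle w_0,x_U\rangle}{\|(w_0)_U\|\,\|x_U\|}.$$

The scale $\rho$ is also known, and $\zeta$ is distributed as one coordinate in Lemma 1. Let $\psi$ be its density and $\Psi(v)=\mathbb P[\zeta>v]$. Since $\int g=4a$ and $\psi\le C$, we have

$$\rho\,\mathbb E[g(z)\mid\mathcal F]\le Ca.\tag{4}$$

The next lemma compares closeness to the hyperplane with the probability of being clearly positive.

**Lemma 8 (boundary versus bulk)** *Let $\theta>0$, $\eta\ge0$ and $\varphi\ge0$ satisfy $\varphi(v)\psi(v)\le\Psi(v+\theta)+\eta$ for all $v$. Then*

$$\rho\,\mathbb E[g(z)\varphi(\zeta)\mid\mathcal F]\le4a\left(\mathbb P[z>\rho\theta/2\mid\mathcal F]+e^{-\rho\theta/(4a)}+\eta\right).$$

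**Proof** After a change of variables, the left side is at most $\int g(r)\,(\mathbb P[z>r+\rho\theta\mid\mathcal F]+\eta)\,dr$. For $r\ge-\rho\theta/2$ the probability is at most $\mathbb P[z>\rho\theta/2\mid\mathcal F]$. Over the remaining range, $g$ has integral $2ae^{-\rho\theta/(4a)}$. ∎

**Proof** [Theorem 5] By Lemma 7 it suffices to show $\operatorname{cost}(w_0,\epsilon)\ge cK(w_0)/\sqrt{\ln n}$ when $K(w_0)\ge\epsilon n\ln^2n$.

Let $\Lambda=40\ln n$ and $\tau_l=\tau_l(w_0)$. Call $l<n/8$ *eligible* if $\tau_l\ge2a\Lambda^{3/2}$. By monotonicity of $\tau_l$ and the assumption on $K(w_0)$,

$$\sum_{l\text{ eligible}}\tau_l\ge K(w_0)/8-2a\Lambda^{3/2}n\ge K(w_0)/16.\tag{5}$$

Fix a strategy, and extend its reading order arbitrarily after it stops. For eligible $l$ let $\mathcal F_l$ consist of the first $l$ coordinates in this order. The unread set $U$ has $d=n-l$ elements, and $\|(w_0)_U\|\ge\tau_l$. Put $s_l=\|x_U\|/\sqrt d$, so that $\rho\ge\tau_ls_l$.

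Let $\theta=\Lambda^{-1/2}$. For $|v|\le\sqrt\Lambda$, Lemma 1(b) gives

$$\Psi(v+\theta)\ge\int_{v+\theta}^{v+2\theta}\psi\ge c\,\theta\,\psi(v).$$

For $|v|>\sqrt\Lambda$ it gives $\psi(v)\le Cn^{-10}$. So Lemma 8 applies with the constant function $\varphi=c\theta$ and $\eta=n^{-10}$.

If $s_l\ge1/2$, then $\rho\ge a\Lambda^{3/2}$, and we obtain

$$\tau_l\,\mathbb E[g(z)\mid\mathcal F_l]\le Ca\sqrt\Lambda\left(\mathbb P[z>a\sqrt\Lambda\mid\mathcal F_l]+n^{-10}\right).$$

If $s_l<1/2$, the left side is at most $Ca/s_l$ by (4). By Cauchy–Schwarz and Lemma 1(c,d), we have $\mathbb E[\mathbf 1\{s_l<1/2\}/s_l]\le Ce^{-cn}$.

Now multiply by $\mathbf 1\{N>l\}$, which is determined by $\mathcal F_l$ and is at least $\mathbf 1\{N=n\}$, and take expectations. Since $\mathbb P[|u|\ge a\sqrt\Lambda]\le2n^{-20}$, this yields

$$\tau_l\,\mathbb E[\mathbf 1\{N=n\}g(z)]\le Ca\sqrt\Lambda\left(\mathbb P[N>l,\ z+u>0]+n^{-10}\right).$$

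Sum over eligible $l$ and use (5). The probabilities add up to at most $\mathbb E[N\mathbf 1\{z+u>0\}]$. This expectation is at least $1/2$, so it absorbs the error terms. ∎

### 5.2. Proof of Lemma 7

We use the following inequality, in which $\mathrm{KL}$ denotes relative entropy.

**Lemma 9 (Carlen et al. (2004), Theorem 2)** *Let $\nu$ be uniform on an origin-centered sphere in $\mathbb R^d$, $d\ge2$, and let $\mu$ be a probability measure with a density relative to $\nu$. Their coordinate marginals satisfy $\sum_{j=1}^d\mathrm{KL}(\mu_j\|\nu_j)\le2\,\mathrm{KL}(\mu\|\nu)$.*

**Proof** [Lemma 7] *The targets.* Form $m=\lfloor n/2\rfloor$ disjoint pairs of coordinates. Let $f_b$ be a unit vector supported on pair $b$ and orthogonal to $w_0$. For $\sigma\in\{\pm1\}^m$ put

$$\Delta_\sigma=\frac a{\sqrt m}\sum_b\sigma_bf_b,\qquad w_\sigma=\frac{w_0+\Delta_\sigma}{\sqrt{1+a^2}}.$$

Each $w_\sigma$ is within angle $9\epsilon$ of $w_0$. Draw $\sigma$ uniformly from a Gilbert–Varshamov code with at least $e^{m/8}$ words and minimum distance at least $m/4$.

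Distinct targets then disagree with probability at least $a/(\pi\sqrt2)>2\epsilon$, so a hypothesis with error at most $\epsilon$ identifies $\sigma$. By Fano's inequality, the learner's output has mutual information at least $m/16-\ln2\ge cn$ with $\sigma$. We bound this information from above.

*An enlarged transcript.* Write $\xi_b=\langle f_b,x\rangle$ and $\alpha=x-\sum_b\xi_bf_b$. Then $z$ is a function of $\alpha$. Given $\alpha$, the vector $\xi$ is uniform on a sphere in $\mathbb R^m$ of radius at most $\sqrt n$. Hence the distribution of $(\alpha,y)$ does not depend on $\sigma$.

The enlarged transcript consists of the learner's coins, the values $(\alpha,y)$ of all examples, and the value $\xi_b$ whenever pair $b$ of an example is first touched by a probe. It determines the run. The learner itself still acts only on what it actually probes.

Let $P_\sigma$ be the distribution of this transcript. Let $Q$ be its distribution when each $(\alpha,y)$ is drawn as before, but $\xi$ is uniform on its sphere regardless of $y$. The mutual information is at most $\mathbb E_\sigma\mathrm{KL}(P_\sigma\|Q)$. By the chain rule, $\mathrm{KL}(P_\sigma\|Q)$ is the expected sum of the conditional divergences of the revealed values $\xi_b$.

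*One example.* Fix $\sigma$, the coins, and all examples except one. For each value $y$ of its label, the probes into the remaining example $x$ follow a deterministic strategy, with $N^y$ probes. We regard this strategy as defined for all $x$. Expectations below are over uniform $x$, and $u=\langle\Delta_\sigma,x\rangle$.

Let $k=\lfloor m/8\rfloor$, and let $J^y$ be the minimum of $k$ and the number of pairs touched. Let $p_j$ be the probability that $\operatorname{sign}(z+u)=y$, given $\alpha$ and the first $j$ revealed values.

Under $Q$, the $m-j$ hidden values are uniform on a sphere. Under $P_\sigma$, they are uniform on a subset of relative measure $p_j$. The divergence between these two distributions is $\ln(1/p_j)$.

The subset is invariant under permutations of the hidden variables $\sigma_b\xi_b$, so all marginals have the same divergence. By Lemma 9, for $j<k$ the next revealed value contributes at most $\frac4m\ln(1/p_j)$. By data processing, all values after the $k$-th together contribute at most $\ln(1/p_k)$ in expectation. Weighting by the probability of the label, the contribution $I$ of this example satisfies

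$$I\le\sum_{y=\pm1}\mathbb E\Big[\frac4m\sum_{j<J^y}p_j\ln\frac1{p_j}+\mathbf 1\{J^y=k\}\,p_k\ln\frac1{p_k}\Big].\tag{6}$$

The expected number of probes into this example is

$$W=\sum_y\mathbb E\big[N^y\,\mathbf 1\{\operatorname{sign}(z+u)=y\}\big].$$

*The bound $n^2/\ln n$.* Insert $p\ln(1/p)\le2p\ln n+n^{-2}$ into (6), and use $\mathbf 1\{J^y=k\}\le J^y/k$. Each of the two strategies either makes no probe or contributes at least $1/2$ to $W$. Hence $I\le CW\ln n/n$. Averaging and summing over all examples gives $cn\le C\,T(w_0,\epsilon)\ln n/n$.

*Only examples near the hyperplane count.* Let $A_j$ be the part of $u$ due to the first $j$ revealed values, and put $M_j=\cosh(A_j/a)$. Let $\pi_j$ be the conditional probability that $\operatorname{sign}(z+u)\ne\operatorname{sign}z$. Then $p_j\in\{\pi_j,1-\pi_j\}$, and in both cases $p_j\ln(1/p_j)\le\sqrt{\pi_j}$.

For $j\le k$ we have $n/(m-j)\le3$. So Lemma 1(a) and the symmetry of the hidden values give the conditional bounds

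$$\mathbb E[\cosh(u/a)]\le e^{3/2}M_j,\qquad\mathbb E[M_{j+1}]\le(1+2/m)M_j.$$

A sign change requires $|u|\ge|z|$. By Markov's inequality, $\pi_j\le2e^{3/2}e^{-|z|/a}M_j$. As $M_j\ge1$,

$$p_j\ln(1/p_j)\le3\,g(z)\,M_j.\tag{7}$$

A strategy might keep probing only when $M_j$ is large. To control this, consider $V_j=(2k-j)(M_j-1)\ge0$. We have $V_0=0$, and for $j<k$ the conditional drift is at most

$$-(M_j-1)+\frac{4k}mM_j\le1-\frac{M_j}2.$$

Optional stopping at $J=J^y$, conditionally on $\alpha$, gives

$$\mathbb E\Big[\frac12\sum_{j<J}M_j+k\,\mathbf 1\{J=k\}(M_k-1)\ \Big|\ \alpha\Big]\le\mathbb E[J\mid\alpha].$$

We also have $k\mathbf 1\{J=k\}\le J\le N^y$, and $g(z)$ is a function of $\alpha$. So (6) and (7) imply

$$I\le\frac Cn\sum_y\mathbb E[N^yg(z)].\tag{8}$$

*Comparison with the search cost.* Take $y=1$. The case $y=-1$ follows by negating $x$. Modify the strategy so that, after stopping with $N$ probes, it reads the rest of $x$ with probability $N/n$. For every $x$ this at most doubles the expected number of probes, and $x$ is read completely with probability at least $N/n$. By the definition of the search cost,

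$$\frac1n\,\mathbb E[Ng(z)]\le\frac{2a}{\operatorname{cost}(w_0,\epsilon)}\,\mathbb E[N\mathbf 1\{z+u>0\}].$$

Thus (8) gives $I\le CaW/\operatorname{cost}(w_0,\epsilon)$. Averaging and summing over all examples yields $cn\le Ca\,T(w_0,\epsilon)/\operatorname{cost}(w_0,\epsilon)$. ∎

## 6. Two Examples – Both Bounds Are Attained

The gap in (3) is a property of the problem.

**Theorem 10** *Let $\epsilon\le n^{-3}$.*

*(a) There is a unit vector $w_0$ with $K(w_0)=\Theta(\log n)$ and*

$$T(w_0,\epsilon)=\Theta\Big(\frac{nK(w_0)}\epsilon\sqrt{\log\log n}\Big).$$

*(b) There is a unit vector $w_0$ with $K(w_0)=\Theta(n)$ and*

$$T(w_0,\epsilon)=\Theta\Big(\frac{nK(w_0)}{\epsilon\sqrt{\log n}}\Big).$$

Inequality (3) applies in both cases. It remains to prove the lower bound in (a) and the upper bound in (b).

### 6.1. Proof of Theorem 10(a)

The weights will decay like $i^{-3/2}$ over many scales, so that each scale contributes equally to $K$. On some of these scales, even an example near the hyperplane will look clearly positive.

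**Proof** [Theorem 10(a)] Let $h=\lfloor\frac14\log_2n\rfloor$. Choose disjoint groups $G_1,\dots,G_h\subseteq\{2,\dots,n\}$ of sizes $k_j=2^{h+j}\le\sqrt n$. Let $w_0$ equal $k_j^{-3/2}$ on $G_j$, so that this group has norm $1/k_j$. Put the remaining weight, which exceeds $1/2$, on the first coordinate.

In sorted order, $G_j$ ends by position $2k_j$. The triangle inequality therefore gives $K(w_0)\le1+2h$. The first half of each group contributes at least $1/3$ to $K(w_0)$. Hence $K(w_0)=\Theta(h)$, and by Lemma 7 it suffices to show $\operatorname{cost}(w_0,\epsilon)\ge ch\sqrt{\ln h}$.

Since $|u|\le a\sqrt n$, we may replace $z+u>0$ in the search cost by $z>a\sqrt n$. Unread coordinates of a group are exchangeable and have equal weights. So we may assume that the strategy reads each group in index order, which does not change the distribution of $(N,z)$.

For $0\le r<k_j/2$, let $U=U_{j,r}$ be $G_j$ without its first $r$ coordinates. Let $\mathcal F$ consist of *all* coordinates outside $U$. It determines the event $E_{j,r}$ that the strategy reads coordinate $r+1$ of $G_j$. Write $\zeta_{j,r}$ for the corresponding variable $\zeta$.

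By Lemma 1(b), Lemma 8 applies with $\theta=1$, $\eta=0$ and

$$\varphi(v)=c\,e^{v^2/2}\,\mathbf 1\big\{-\sqrt{(\ln h)/2}\le v\le-1\big\},$$

because $\Psi(v+1)\ge1/2$ on this range. Moreover $\varphi\le h^{1/4}$ and $\mathbb E\varphi(\zeta_{j,r})\ge c\sqrt{\ln h}$.

If $\|x_U\|^2\ge|U|/4$, then $\rho\ge1/(3k_j)\ge1/(3\sqrt n)$. As $a\le9n^{-3}$, Lemma 8 then gives

$$\frac1{k_j}\mathbb E[g(z)\varphi(\zeta_{j,r})\mid\mathcal F]\le12a\left(\mathbb P[z>a\sqrt n\mid\mathcal F]+e^{-n}\right).$$

Let $B$ be the event that $\|x_U\|^2\ge|U|/4$ for all sets $U=U_{j,r}$, and let

$$Y=\sum_{j=1}^hY_j,\qquad Y_j=\frac1{k_j}\sum_{r<k_j/2}\varphi(\zeta_{j,r}).$$

We have $\mathbf 1\{E_{j,r}\}\ge\mathbf 1\{N=n\}$, and the events $E_{j,r}$ count distinct probes. Multiplying by these indicators and summing gives

$$\mathbb E[\mathbf 1\{N=n\}\,\mathbf 1_B\,g(z)\,Y]\le12a\left(\mathbb E[N\mathbf 1\{z>a\sqrt n\}]+ne^{-n}\right).\tag{9}$$

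Each $Y_j$ depends only on the direction of $x_{G_j}$, so the $Y_j$ are independent. They lie in $[0,h^{1/4}]$ and have mean at least $c\sqrt{\ln h}$. By Hoeffding's inequality and Lemma 1(c), the event $B'=B\cap\{Y\ge\frac c2h\sqrt{\ln h}\}$ fails with probability at most $2e^{-\sqrt h}$.

The event $B'$ depends only on the coordinates in the groups. Condition on these and apply (4), where the first coordinate now carries the unread weight. Cauchy–Schwarz and Lemma 1(c) give

$$\mathbb E[g(z)(1-\mathbf 1_{B'})]\le Cae^{-\sqrt h/2}.$$

Together with (9) this shows

$$h\sqrt{\ln h}\ \mathbb E[\mathbf 1\{N=n\}g(z)]\le Ca\left(\mathbb E[N\mathbf 1\{z>a\sqrt n\}]+1\right).$$

The last expectation is at least $1/4$, and the claim follows. ∎

### 6.2. Proof of Theorem 10(b)

Here the label helps. An example whose heaviest coordinate strongly contradicts its label is unusually likely to lie near the hyperplane, and one probe detects the contradiction.

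**Proof** [Theorem 10(b)] Let $w_0$ have first coordinate $1/\sqrt2$ and all other coordinates $1/\sqrt{2(n-1)}$. Then $K(w_0)=\Theta(n)$. Put $\lambda=\sqrt{(\ln n)/2}$ and $\eta=\epsilon/(100\lambda)$. Assume that $w^*$ is within angle $9\epsilon$ of $w_0$.

*First phase.* We estimate $w_1^*$. Let $\mu=\mathbb E|x_1|\ge1/2$. By rotational symmetry, $(y-\operatorname{sign}z)\,x_1/\mu$ has mean $w_1^*-1/\sqrt2$.

This variable vanishes outside an event of probability $\mathcal O(\epsilon)$, which is determined by the polar angle of $x$ in the plane of $w_0$ and $w^*$. Given that angle, $x_1$ has second moment $\mathcal O(1)$. So the variance is $\mathcal O(\epsilon)$.

Averaging over $\mathcal O(\lambda^2/\epsilon)$ fully read examples therefore gives an estimate $\hat w$ with $|\hat w-w_1^*|\le\eta$, with probability at least $0.9$. In that case $w^*$ lies in the convex set

$$\mathcal C=\{w:\ |w_1-\hat w|\le\eta,\ |\langle w,w_0\rangle-1|\le\eta\}.$$

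*Second phase.* Start with the projection $w$ of $w_0$ onto $\mathcal C$. For each example put $X=yx$, and probe its first coordinate. Read the rest only if $X_1\in[-\lambda-1/\lambda,-\lambda]$. If moreover $\langle w,X\rangle<0$, reflect $w$ as in Equation (1) and project the result onto $\mathcal C$. Neither step increases $D=\|w-w^*\|$, so $D\le9\epsilon$ throughout.

The vector $X$ is uniform on the hemisphere $\langle w^*,X\rangle>0$. Write $w^*=w_1^*e_1+\kappa v$, with $\kappa>0$ and a unit vector $v\perp e_1$. Both $w_1^*$ and $\kappa$ equal $1/\sqrt2+\mathcal O(\epsilon)$. A fully read example therefore has $\langle v,X\rangle\ge\lambda-1/\lambda$. By Lemma 1(b), an example is read fully with probability at most

$$Ce^{-\lambda^2}/\lambda^2=C/(\lambda^2\sqrt n).\tag{10}$$

Now suppose $D>\epsilon$, and let $r=w-w^*$. Membership in $\mathcal C$ gives $|r_1|\le2\eta$ and $|\langle r,w^*\rangle|\le2\eta+81\epsilon^2\le3\eta$. So the projection of $r$ onto the plane of $e_1$ and $v$ has norm at most $7\eta$. The remaining part of $r$ has norm at least $0.9D$. Let $v'$ be its direction, and consider the event

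$$X_1\in[-\lambda-1/\lambda,-\lambda],\qquad\langle w^*,X\rangle\in[D/8,D/4],\qquad\langle v',X\rangle\in[-2,-1].$$

In the coordinates $(e_1,v,v')$ this is a region of volume $\Theta(D/\lambda)$, whose points have squared norm $2\lambda^2+\mathcal O(1)$. By Lemma 1(b) its probability is at least $c\epsilon/(\lambda\sqrt n)$.

On this event, the projection of $X$ onto the plane of $e_1$ and $v$ has norm at most $2\lambda$. Hence

$$\langle r,X\rangle\le-0.9D+14\eta\lambda\le-3D/4,$$

and so $\langle w,X\rangle\le-D/2$. By Equation (1), $D^2$ is multiplied by at most $1-\frac1{4n}$.

After $18n$ such events we have $D\le\epsilon$, and then the error is at most $\epsilon$. By Markov's inequality, $s=Cn^{3/2}\lambda/\epsilon$ examples suffice with probability at least $0.9$. By (10), the two phases together make

$$\mathcal O\left(\frac{n\lambda^2}\epsilon+s\Big(1+\frac{\sqrt n}{\lambda^2}\Big)\right)=\mathcal O\left(\frac{n^2}{\epsilon\lambda}\right)$$

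probes in expectation. ∎

## 7. Conclusions and Open Problems

With random access to coordinates, the time needed to learn a halfspace on the sphere is $nK/\epsilon+n^2$ in every $9\epsilon$-neighborhood, up to powers of $\log n$. The reflection rule with early stopping attains this without knowing the neighborhood. For $\epsilon\le n^{-3}$, neither side of (3) can be improved as a function of $K$ and $n$.

Theorem 10 shows that $K$ alone does not determine the local complexity up to a constant factor. Does the search cost do so for small $\epsilon$, that is, does the first bound of Lemma 7 have a converse? When $K<\epsilon n\ln^2n$, the exact power of $\log n$ is also open.

Our lower bound is for constant confidence, and its dependence on $\delta$ remains to be found. Finally, the algorithm relies on every counterexample being harmless. It would be useful to know how much of the speed-up survives label noise.
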